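# How Small Can a Tight Formulation for the Dial-a-Ride Problem Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-based formulations of the dial-a-ride problem give strong linear programming (LP) bounds, but for $n$ requests and a fixed vehicle capacity $Q$ their size grows like $n^{Q+1}$. We ask how large an arbitrary formulation must be to match the event-based bound, or to come within a factor $\rho$ of it, for all routing costs that satisfy the triangle inequality.

For $\rho=1$, we prove that the exponent $Q+1$ is optimal for every $Q\ge 2$. For instances with fixed pick-up and delivery times and an unrestricted fleet, we show that the optimal exponent for general $\rho$ is $Q/\rho^2$, up to factors polylogarithmic in $\rho$ and an additive constant. The upper bound comes from a new segment-based formulation. The lower bounds use no complexity assumption and allow arbitrary auxiliary variables.

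## 1 Introduction

In the dial-a-ride problem (DARP), vehicles of capacity $Q$ serve $n$ transportation requests at minimum routing cost. Each request has a pick-up location, a delivery location, time windows, and a limit on its ride time. The problem is a standard planning model for ridepooling, and its exact solution depends on LP relaxations that are both strong and small.

Gaul et al. (2025) introduced the *location-augmented-event-based* (LAEB) formulation and reported root node gaps of a few percent. Its variables record all passengers on board, which leads to a size of order $n^{Q+1}$. The same authors arrange the known formulations by the amount of information that a variable carries. This suggests a question: how much of this information is needed? The objective depends only on consecutive locations, so a much smaller model might give the same bound, or nearly the same bound.

In this paper, we show that no model with a smaller exponent gives the same bound. We also determine how far the exponent can drop if a weaker bound is accepted. For fixed times, the best formulations of size $n^{\Theta(k)}$ lose a factor of about $\sqrt{Q/k}$.

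### 1.1 Related Work

The location-based (LB) model of Ropke et al. (2007) has one variable per pair of locations, whereas Rist and Forbes (2021) use route fragments. Event-based models originate with Gaul et al. (2022). Gaul et al. (2025) combine them with the LB model, and Golak and Schulz (2026) add ride-time inequalities. Zhao et al. (2026) note that the number of events makes such models best suited to small vehicles. We are not aware of a lower bound on the size of competing formulations in terms of $Q$. The preprint of Gaul et al. (2025) also claimed integrality for fixed times. The authors have withdrawn that claim, and we do not use it.

Lower bounds for general formulations rest on the factorization theorem of Yannakakis (1991) and its approximate version (Braun et al., 2015). Fiorini et al. (2015) connected them to unique disjointness, for which we use a counting argument of Kaibel and Weltge (2015). Gajarský et al. (2018) excluded formulations of size $f(k)n^{O(1)}$ for independent sets of size $k$.

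For constraint satisfaction, Chan et al. (2016) and Kothari et al. (2017) turned Sherali–Adams gaps into lower bounds for all LPs. We adapt the approach of Chan et al. to a partitioning problem, where the relaxation has to err on most vehicles simultaneously. To this end, we use a gadget in the style of the hidden hypermatching problem (Verbin and Yu, 2011) and a low-degree truncation as in pseudo-calibration (Brown-Cohen and Raghavendra, 2020). Our local distributions are built by the method of Grigoriev (2001) and Schoenebeck (2008).

For the DARP without time windows, approximation ratios of $\sqrt Q\,\mathrm{polylog}\,n$ are known (Charikar and Raghavachari, 1998; Gupta et al., 2010). The latter work already uses monotone subsequences. Zhao and Xiao (2026) prove superconstant inapproximability under the Exponential Time Hypothesis. These results concern algorithms and do not give a trade-off between LP size and strength.

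### 1.2 Our Contribution

We obtain the following results:

- For every $Q\ge2$, matching the LAEB bound requires size $\Omega(n^{Q+1})$ (Theorem 1).
- Coming within a factor $\rho$ of it requires size $n^{\Omega(Q/(\rho^2\log 2\rho))}$, for $\rho$ up to almost $\sqrt Q$ (Theorem 2).
- For fixed times and an unrestricted fleet, a *segment-based formulation* attains the factor $\rho$ with size $n^{O(1+Q\log^2(2\rho)/\rho^2)}$ (Theorem 3 and Corollary 4).

Section 2 defines the formulations and the way we compare them. Section 3 states and discusses the theorems, and Section 4 concludes. The proofs are in the electronic companions. Logarithms have base 2 unless indicated otherwise.

## 2 Formulations

Request $i$ consists of $q_i$ persons who travel from $i^+$ to $i^-$. We call these $2n$ locations *stops*. Together with the depot $0$ they form the set $J$. There are $K$ vehicles of capacity $Q\ge 2$, service times $s_u$, and nonnegative travel times $\bar t_{uv}$ that satisfy the triangle inequality.

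An *instance* comprises all data except the routing costs. A *cost vector* is any $\bar c\in\mathbb R_{\ge0}^{J\times J}$ that satisfies the triangle inequality. A *tour* is a nonempty feasible route of one vehicle. A *solution* consists of at most $K$ tours that serve each request once. We identify it with its arc incidence vector $\bar x\in\{0,1\}^{J\times J}$.

### 2.1 The LAEB Formulation

An *event* specifies a location and the requests on board. The LP relaxation of the LAEB formulation asks for a circulation in the graph of events that enters each pick-up location once and leaves the depot at most $K$ times. Big-$M$ constraints link the total flow between two locations to time variables. For fixed $Q$, the relaxation has $O(n^{Q+1})$ variables and constraints. We denote its optimal value by $Z(\bar c)$. The aggregated variant of Gaul et al. (2025) has the same value.

We call an instance a *fixed-time instance* if

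- the time window of each stop $u$ is a single point $\tau_u$,
- the service times at the stops are positive,
- each request can be served by a tour of its own, and
- $K\ge n$.

An arc $(u,v)$ between stops is then *feasible* if $\tau_u+s_u+\bar t_{uv}\le\tau_v$. The time constraints amount to deleting all other arcs between stops. Time increases strictly along feasible arcs, so every circulation in the event graph decomposes into tours. Conversely, every tour is a cycle of that graph. Hence, for fixed-time instances,

$$Z(\bar c)=\min\Big\{\sum_T\lambda_T\,\bar c(T):\ \lambda\ge0,\ \sum_{T\ni i}\lambda_T=1\text{ for every request }i\Big\},\tag{1}$$

where $T$ ranges over the tours. Here a tour is determined by its set of requests, and every nonempty subset of a tour is again a tour.

### 2.2 Size and Tightness

A *formulation* for an instance is a linear system, with arbitrary auxiliary variables, whose projection $X\subseteq\mathbb R^{J\times J}$ contains all solutions. Its *size* is its number of inequalities, including variable bounds. It may depend on the instance in any way, but the costs enter only through the objective. For $\rho\ge1$, it is *$\rho$-tight* if

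$$\min_{\bar x\in X}\bar c\cdot\bar x\ \ge\ Z(\bar c)/\rho\qquad\text{for every cost vector }\bar c .$$

Let $\xi(Q,\rho)$ be the infimum of all $\gamma\ge 0$ such that fixed-time instances of capacity $Q$ have $\rho$-tight formulations of size $O(n^\gamma)$. The implied constant may depend on $Q$, $\rho$, and $\gamma$.

### 2.3 A Segment-Based Formulation

An event-based model builds a tour in chronological order and therefore has to remember every open request. The following model inserts both stops of a request at once and remembers only the ends of a few path segments. It is the LP of a dynamic program in the sense of Martin et al. (1990). Let a fixed-time instance and an integer $w\ge2$ be given.

A *marked stop* is a pair $(u,l)$, where $l\in\{0,\dots,Q\}$ stands for the load after serving $u$. There is a *link* from $(u,l)$ to $(v,l')$ if $(u,v)$ is feasible and $l'-l$ is the change of load at $v$. A *segment* is an ordered pair of marked stops of which the first is not later than the second. A *state* is a nonempty multiset of at most $2w$ segments. States are produced and consumed by four kinds of *rules*:

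1. *Start.* Produce $\{(a,a),(b,b)\}$, where $a$ and $b$ are marked copies of the two stops of one request.
2. *Union.* Consume two states with at most $2w$ segments in total, and produce their multiset sum.
3. *Join.* Consume a state containing two segments $(a,a')$ and $(b,b')$ with a link from $a'$ to $b$. Produce the state in which they are replaced by $(a,b')$. This rule *uses* the arc of the link.
4. *Finish.* Consume a state $\{((i^+,q_i),(j^-,0))\}$. This rule uses the arcs $(0,i^+)$ and $(j^-,0)$.

Each rule has a nonnegative variable. Let $y_{uv}$ be the sum of the variables of all rules that use $(u,v)$. The system $\mathrm{SB}(w,\rho)$ has the following constraints:

- **(S1)** Each state is produced and consumed in equal amounts, counted with multiplicity.
- **(S2)** $\sum_{u\in J}y_{ui^+}=1$ for every request $i$.
- **(S3)** For each $u\in J$, a nonnegative flow $f^u$ on $J\times J$ sends $y_{uv}$ units from $u$ to every $v$.
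- **(S4)** $\sum_{u\in J}f^u\le\rho\,\bar x$.

Thus $\rho\bar x$ must have room for a fractional solution made of tours that the rules can generate. The system has size $(nQ)^{O(w)}$.

## 3 Theoretical Analysis

We begin with formulations that lose nothing against the LAEB bound.

**Theorem 1.** *For all $Q\ge2$ and $m\ge1$, there is a fixed-time instance with $n\le3Q^3m$ requests for which every $1$-tight formulation has size at least $(m/2)^{Q+1}-1$. In particular, $\xi(Q,1)=Q+1$.*

The proof is given in electronic companion B. We note three consequences:

- The LAEB formulation has the optimal exponent for the general DARP as well, since its size bound holds for arbitrary time windows.
- For the common capacities $Q=3$ and $Q=6$, the optimal worst-case sizes are $\Theta(n^4)$ and $\Theta(n^7)$.
- The event graph has only $O(n^Q)$ nodes, but no reformulation saves the additional factor $n$ that comes from its arcs.

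The next theorem shows that the exponent stays large when a loss is permitted.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for all $\rho\ge1$.*

1. *If $\rho\log(2\rho)\le c\sqrt Q$, then $\xi(Q,\rho)\ge cQ/(\rho^2\log(2\rho))$.*
2. *If $k\ge2$ is an integer and $\rho\le\sqrt Q/(40k)$, then $\xi(Q,\rho)\ge k/2$.*

*Both bounds hold even if all $q_i=1$ and tightness is required only for symmetric cost vectors with entries in $\{0,1\}$.*

The proof is given in electronic companion C. The second part quantifies the advantage of the LAEB formulation over smaller models. Every family of formulations whose exponent is independent of $Q$ loses a factor $\Omega(\sqrt Q)$ on some instances. This includes the LB model, whose pairing constraints can be expressed by one flow per request, together with any $O(n^\gamma)$ additional valid inequalities for a fixed $\gamma$.

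The segment-based formulation nearly meets these bounds.

**Theorem 3.** *There is an absolute constant $C_1$ with the following property. Let $1\le k\le Q$ be an integer and $\rho=C_1\sqrt{Q/k}\,\log(2Q/k)$. Then, for every fixed-time instance, $\mathrm{SB}(6k+4,\rho)$ is a $\rho$-tight formulation of size $(nQ)^{O(k)}$.*

The proof is given in electronic companion D. Together, the last two theorems answer our question.

**Corollary 4.** *There are absolute constants $c,C>0$ such that, whenever $\rho\ge 1$ and $\rho\log(2\rho)\le c\sqrt Q$,*

$$\frac{c}{\log(2\rho)}\cdot\frac{Q}{\rho^2}\ \le\ \xi(Q,\rho)\ \le\ C\log^2(2\rho)\cdot\frac{Q}{\rho^2}.$$

*For all larger $\rho$, we have $\xi(Q,\rho)\le C$.*

*Proof.* The lower bound is Theorem 2. For the upper bounds, let $k=\lceil4C_1^2Q\log^2(2\rho)/\rho^2\rceil$, where we may assume $C_1\ge1$. If $k>Q$, use the LAEB formulation. Otherwise $\log(2Q/k)\le2\log(2\rho)$, so the factor in Theorem 3 is at most $\rho$. In both cases $\xi(Q,\rho)=O(k)$. ∎

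## 4 Conclusion

The size of the LAEB formulation is necessary for its strength. Every cost-independent model with the same bound has exponent at least $Q+1$, and every model within a constant factor has an exponent at least linear in $Q$. For fixed times, accepting a factor $\rho$ divides the exponent by about $\rho^2$.

These are worst-case statements for large $n$. The constants in Theorem 2 are large, so that theorem, unlike Theorem 1, says nothing about small vehicles. Our bounds also do not restrict methods that generate rows or columns in response to a particular cost vector.

Two questions remain open. One is the exact power of the logarithm in Corollary 4. The other is whether its upper bound extends to general time windows and binding fleet sizes.

# Electronic Companions

## A Preliminaries

We write $[m]=\{1,\dots,m\}$. Both lower bounds use the following standard form of the factorization theorem.

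**Lemma 5.** *Suppose that a formulation of size $r$ satisfies $\min_{\bar x\in X}\bar c\cdot\bar x\ge z(\bar c)$ for all $\bar c$ in some family. Then there are nonnegative functions $\alpha_i$ and $\beta_i$ such that, for all solutions $\bar x$ and all $\bar c$ in the family,*

$$\bar c\cdot\bar x-z(\bar c)=\sum_{i=0}^r\alpha_i(\bar x)\,\beta_i(\bar c).$$

*Proof.* Fix a feasible point of the system above each solution $\bar x$. Let $\alpha_i(\bar x)$ be its slack in the $i$-th inequality, and let $\alpha_0=1$. By Farkas' lemma, $\bar c\cdot\bar x-z(\bar c)$ agrees on the feasible set with a nonnegative combination of the slacks and the constant $1$. Take the coefficients as $\beta_i(\bar c)$. ∎

Both lower bounds also use *layered instances*. Such an instance is specified by $L$ *slots* and a sequence of $2L$ *positions*. Each slot occupies one pick-up position and one later delivery position, and it is *open* between them. At most $Q$ slots are open at once.

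Each slot contains $N$ requests with $q_i=1$, so $n=LN$. Every stop at position $p$ has time $2p$. The service times at the stops and the travel times between distinct locations are $1$. The ride time limits and the horizon are not binding, and $K=n$.

An arc between stops is then feasible exactly if it leads to a later position. Thus the tours are the nonempty sets of requests that contain at most one request from each slot.

## B Proof of Theorem 1

We first construct an instance in which a tour makes $Q+1$ choices, any two of which meet on an arc. We then define costs and solutions that encode unique disjointness, and finally we count.

**1. The instance.** Write down the vertices of a closed Euler walk in the complete digraph on $\{0,\dots,Q-1\}$, starting and ending at $0$. Append such a walk on $\{1,\dots,Q\}$ that starts and ends at $Q$. In the resulting word, each letter occurs at least twice, and any two distinct letters are adjacent somewhere.

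For every two successive occurrences of a letter $a$, create a slot of *type* $a$. It is picked up at the earlier occurrence and delivered at the later one. If an occurrence carries both a delivery and a pick-up, the delivery comes first. At most one slot of each type is open at any time, and types $0$ and $Q$ are never open together. So at most $Q$ slots are open at once.

There are $L=2Q^2-3Q+1$ slots. Let $M=(Q+1)m$ and $N=M+1$, and number the requests of each slot $0,\dots,M$. Then $n=LN\le3Q^3m$.

Call a tour *regular* if it serves every slot and uses the same number $y_a$ in all slots of type $a$. Equivalently, it uses only the following *regular arcs*:

- arcs from the depot to the first position and from the last position to the depot;
- arcs between consecutive positions, where the two request numbers must agree if both positions belong to the same occurrence of a letter.

**2. The costs.** Partition $[M]$ into sets $U_0,\dots,U_Q$ of size $m$. For $B\subseteq[M]$ and a regular tour $y=(y_0,\dots,y_Q)$, let

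$$\sigma(y)=\sum_{a=0}^Q\mathbf 1[y_a\in B\cap U_a]-\mathbf 1[y_0\in U_0]+\mathbf 1[y_1\in U_0].$$

Since $\sigma$ is an integer, $\sigma(\sigma-1)\ge0$. This product is a sum of terms that each depend on at most two of the $y_a$. Any two types occur at consecutive positions somewhere, so there are weights $d$ on the regular arcs such that every regular tour has weight $\sigma(\sigma-1)$. Give the other arcs a weight so large that all tours have nonnegative weight. Tours traverse each pair of locations in at most one direction, so $d$ can be chosen symmetric.

For $u\ne v$, put $\bar c^B_{uv}=\Gamma+d_{uv}$ with $\Gamma\ge3\max|d|$, and put $\bar c^B_{uu}=0$. This is a cost vector. Every feasible $\lambda$ in (1) has $\sum_T\lambda_T\ge N$, because a tour serves at most one request of a given slot. Its total arc flow is $2n+\sum_T\lambda_T$. Therefore

$$Z(\bar c^B)\ge\Gamma(2n+N).$$

**3. The solutions.** Let $A=\{x_0,\dots,x_Q\}$ with $x_a\in U_a$. The solution $\bar x^A$ consists of $N$ regular tours. The first one is $(x_0,\dots,x_Q)$ and has $\sigma=|A\cap B|-1$. For each $j\in[M]$, there is one more tour, with $y_a=0$ if $x_a=j$ and $y_a=j$ otherwise. Each request is served exactly once.

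The tour belonging to $j$ has $\sigma=\mathbf 1[j\in B]$ if $j\notin A$, it has $\sigma=1$ if $j=x_0$, and it has $\sigma=0$ otherwise. All these tours have weight $0$, so

$$\bar c^B\cdot\bar x^A-\Gamma(2n+N)=(|A\cap B|-1)(|A\cap B|-2).\tag{2}$$

**4. Counting.** Suppose that a $1$-tight formulation has size $r$. Lemma 5 writes (2) as a sum of $r+1$ nonnegative products $\alpha_i(A)\beta_i(B)$. Let $\mathcal R_i$ be the set of disjoint pairs $(A,B)$ on which the $i$-th product is positive. Since (2) is positive on disjoint pairs, the sets $\mathcal R_i$ cover all $m^{Q+1}2^{M-Q-1}$ of them. Since (2) vanishes when $|A\cap B|=1$, we have $|A\cap B'|\ne1$ for all $(A,B),(A',B')\in\mathcal R_i$.

Kaibel and Weltge (2015, proof of Theorem 1) show that a family of pairs of disjoint subsets of $[M]$ with this property has at most $2^M$ members. Hence $r+1\ge(m/2)^{Q+1}$. The LAEB formulation gives $\xi(Q,1)\le Q+1$. ∎

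## C Proof of Theorem 2

The proof has four steps. First, we show that local distributions for a single vehicle yield a size bound for a whole fleet. Second, we construct suitable local distributions from a sparse graph. Third, we build the DARP instance. Fourth, we choose the graph.

### C.1 From One Vehicle to a Fleet

Let $H$ be a finite abelian group, $E$ a finite set, and $k\ge2$. A *$k$-local system* consists of probability distributions $\mu_A$ on $H^A$, for all $A\subseteq E$ with $|A|\le k$, such that

- $\mu_{A'}$ is the marginal of $\mu_A$ whenever $A'\subseteq A$, and
- every $\mu_{\{e\}}$ is uniform.

If $f:H^E\to\mathbb R$ is a sum of functions $f_A$ that each depend on a set $A$ of at most two coordinates, its *local value* is $\sum_A\mathbb E_{\mu_A}f_A$.

Let $\Omega=E\times[m]$. A *grouping* $\pi$ partitions $\Omega$ into $m$ groups, each containing exactly one element of every set $\{e\}\times[m]$. Each group is thereby identified with $E$. For $y\in H^\Omega$, put

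$$F_\pi(y)=\frac1m\sum_{C\in\pi}f(y|_C).$$

**Lemma 6.** *Suppose that $f$ has local value $\eta<0$ in a $k$-local system, and let $m$ be sufficiently large in terms of $H$, $E$, $k$, $f$, and $\eta$. If nonnegative functions $\alpha_i,\beta_i$ satisfy*

$$F_\pi(g+w)=\sum_{i=1}^r\alpha_i(\pi,w)\,\beta_i(g)\qquad\text{for all groupings }\pi\text{ and all }g,w\in H^\Omega,$$

*then $r>m^{k/2}$.*

*Proof.* Suppose that $r\le m^{k/2}$. Implied constants do not depend on $m$ or $i$, and expectations are uniform unless stated otherwise. Discard the $\beta_i$ that vanish identically, and scale the others so that $\mathbb E\beta_i=1$. Then, for all $(\pi,w)$,

$$\sum_i\alpha_i(\pi,w)\le\|f\|_\infty\qquad\text{and}\qquad\alpha_i(\pi,w)\,\|\beta_i\|_\infty\le\|f\|_\infty.\tag{3}$$

Expand $\beta_i=\sum_\chi\hat\beta_i(\chi)\chi$ in the characters of $H^\Omega$. The *support* of a character is the set of coordinates on which it depends, and its *degree* is the size of its support. We use the hypercontractive inequality (O'Donnell, 2014, Theorem 10.21): if a real function $\psi$ is a combination of characters of degree at most $k$, then for every $q>2$,

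$$\|\psi\|_q\le C(|H|,k,q)\,\|\psi\|_2.\tag{4}$$

*(a) A signed density.* For $S\subseteq\Omega$ with $|S|\le k$, let $\mu_{\pi,S}$ be the product of the distributions $\mu_{S\cap C}$ over $C\in\pi$. These distributions are again consistent under taking marginals. For a character $\chi$ with support $S$, let $\kappa_\pi(\chi)$ be its expectation under $\mu_{\pi,S}$. Define the real function

$$\Phi_\pi=\sum_{\deg\chi\le k}\kappa_\pi(\chi)\,\overline\chi .$$

Then $\|\Phi_\pi\|_\infty=O(m^k)$. By orthogonality,

$$\mathbb E[\Phi_\pi\psi]=\mathbb E_{\mu_{\pi,S}}\psi\qquad\text{if }\psi\text{ depends only on }S\text{ and }|S|\le k.\tag{5}$$

Call $\chi$ *paired* if no group meets its support in exactly one element. Since single coordinates are uniform, $\kappa_\pi(\chi)=0$ unless $\chi$ is paired. Multiplying the factorization by $\Phi_\pi(g+w)$ and averaging over $g$ gives, for every $(\pi,w)$,

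$$\eta=\sum_i\alpha_i(\pi,w)\,\Psi_i(\pi,w),\tag{6}$$

where

$$\Psi_i(\pi,w)=\mathbb E_g\big[\Phi_\pi(g+w)\beta_i(g)\big]=\sum_{\deg\chi\le k}\hat\beta_i(\chi)\,\kappa_\pi(\chi)\,\overline{\chi(w)}.$$

We will find $(\pi,w)$ for which the right side of (6) is at least $-o(1)$.

*(b) Splitting the terms.* We always have $|\Psi_i|=O(m^k)$. By (3), the indices with $\|\beta_i\|_\infty>m^{2k}$ therefore contribute $O(m^{k/2}m^{-2k}m^k)=o(1)$ to (6). From now on, consider only the other indices.

Let $\gamma=1/(8(k+1))$ and $q=4k/\gamma$. Let $\psi$ be the part of $\beta_i$ of degree at most $k$. By Hölder's inequality, $\mathbb E\beta_i=1$, and (4),

$$\|\psi\|_2^2=\mathbb E[\beta_i\psi]\le\|\beta_i\|_\infty^{1/q}\,\|\psi\|_q=O(m^{\gamma/2})\,\|\psi\|_2 .$$

Thus

$$\sum_{\deg\chi\le k}|\hat\beta_i(\chi)|^2=O(m^\gamma).\tag{7}$$

Let $Y_i$ be the union of the supports of all $\chi$ of degree at most $k$ with $|\hat\beta_i(\chi)|\ge m^{-\gamma}$. Then $|Y_i|=O(m^{3\gamma})$. Write $\Psi_i=\Psi_i'+\Psi_i''$, where $\Psi_i'$ collects the characters supported in $Y_i$. Now choose $\pi$ and $w$ independently and uniformly at random.

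*(c) The main term is usually nonnegative.* Let $Y_i^*$ consist of the elements of $Y_i$ that share their group with another element of $Y_i$. Only characters supported in $Y_i^*$ contribute to $\Psi_i'$. If $|Y_i^*|\le k$, then

$$\Psi_i'=\mathbb E_g[\Phi_\pi(g+w)\beta_i^*(g)],$$

where $\beta_i^*\ge0$ is the conditional expectation of $\beta_i$ given the coordinates in $Y_i^*$. By (5), $\Psi_i'\ge0$ in this case.

If $|Y_i^*|>k$, then some $s\in\{k+1,k+2\}$ elements of $Y_i$ can be divided into parts of size at least two, each lying within a group. For given elements and parts, this has probability $O(m^{-s/2})$. Hence

$$\Pr[\Psi_i'<0]=O\big(m^{(3\gamma-1/2)(k+1)}\big)=O(m^{-k/2-1/8}).\tag{8}$$

*(d) The remainder is usually small.* Let $V(\pi)$ be the sum of $|\hat\beta_i(\chi)|^2$ over the paired characters of degree at most $k$ that are not supported in $Y_i$. Since $|\kappa_\pi|\le1$, we have $\mathbb E_w|\Psi_i''|^2\le V(\pi)$.

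Let $a=4k(k+1)$, so that $2\gamma a=k$. Condition on the groups containing at most $ak$ prescribed elements of $\Omega$, and let $W$ be the union of these groups. There are $O(1)$ characters supported in $W$, and each contributes at most $m^{-2\gamma}$ to $V$. Any other character has a support element outside $W$. It is paired only if that element shares its group with another support element, which has conditional probability $O(1/m)$. By (7), the conditional expectation of $V$ is

$$O(m^{-2\gamma}+m^{\gamma-1})=O(m^{-2\gamma}).$$

For $1\le h\le a$, expand $V^{h-1}$ as a sum over tuples of characters. For each tuple, condition on the groups that meet their supports. This determines whether these characters are paired. The preceding estimate then gives $\mathbb EV^h=O(m^{-2\gamma})\,\mathbb EV^{h-1}$, and so $\mathbb EV^a=O(m^{-k})$.

For fixed $\pi$, the function $\Psi_i''$ is real and has degree at most $k$ in $w$. Thus (4) yields $\mathbb E_{\pi,w}|\Psi_i''|^{2a}=O(m^{-k})$. By Markov's inequality,

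$$\Pr\big[|\Psi_i''|>m^{-\gamma/4}\big]=O(m^{-3k/4}).\tag{9}$$

*(e) The contradiction.* There are at most $m^{k/2}$ indices. By (8) and (9), some $(\pi,w)$ satisfies $\Psi_i\ge-m^{-\gamma/4}$ for all indices under consideration. Then (3) and (6) give $\eta\ge-o(1)$, which is false for large $m$. ∎

### C.2 A Local System from a Sparse Graph

Let $k\ge2$ and $t\ge1$ be integers. Let $G$ be a simple bipartite graph with $v\le Q$ vertices on each side and an edge set $E$ of size $Q$. We assume that

$$\text{every set of }s\le8k\text{ vertices spans at most }ts/4\text{ edges.}\tag{10}$$

Let $\mathbb F$ be a prime field with more than $(2Q+1)^{2Q}$ elements, and identify the vertices of $G$ with distinct elements of $\mathbb F$. A *station* is a pair $(u,p)$, where $u$ is a vertex and $p$ is a univariate polynomial over $\mathbb F$ of degree less than $t$. Let $H$ be the additive group of bivariate polynomials of degree less than $t$ in each variable.

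Fix $b\in\mathbb F^E$. Consider an edge $e=(i,j)$ with left end $i$. If it carries the *label* $h\in H$, we assign to it

$$\text{the pick-up station }(i,\,h(i,\cdot))\qquad\text{and the delivery station }(j,\,h(\cdot,j)-b_e).$$

Two stations $(i,p_i)$ and $(j,p_j)$ arise from some label of $e$ if and only if

$$\ell_e(p):=p_i(j)-p_j(i)=b_e.\tag{11}$$

Necessity is immediate. For sufficiency, take $h(X,Y)=p_i(Y)+p_j(X)-p_j(i)$.

**Lemma 7.** *The vector $b$ can be chosen so that, for every $A\subseteq E$ and every labeling of $A$, the edges in $A$ have at least $|A|/t$ distinct stations.*

*Proof.* The *pattern* of a labeling records $A$ and which of its $2|A|$ stations coincide. There are at most $(2Q+1)^{2Q}$ patterns. If a pattern with $s$ distinct stations occurs, then by (11) the vector $(b_e)_{e\in A}$ lies in the image of a linear map on $\mathbb F^{ts}$ that depends only on the pattern. For $|A|>ts$, this confines $b$ to a proper subspace of $\mathbb F^E$. Fewer than $|\mathbb F|$ proper subspaces cannot cover $\mathbb F^E$. ∎

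Fix such a vector $b$.

**Lemma 8.** *There is a $k$-local system on $H^E$ in which, with probability one, any two edges with a common vertex have the same station at that vertex.*

*Proof.* For $\lambda\in\mathbb F^E$, let $\ell_\lambda=\sum_e\lambda_e\ell_e$. This is a linear form in the tuple $p=(p_u)_u$. Say that $\lambda$ *touches* the ends of the edges in its support.

Suppose that $\lambda$ touches $s\le8k$ vertices and that $\ell_\lambda$ depends only on the $p_u$ with $u\in W$. Evaluations at up to $t$ distinct points are linearly independent. So each touched vertex outside $W$ meets more than $t$ edges of the support. By (10), $t(s-|W|)\le ts/2$, that is,

$$s\le2|W|.\tag{12}$$

For $|W|\le2k$, let $\Lambda(W)$ consist of all $\lambda$ that touch at most $4k$ vertices and for which $\ell_\lambda$ depends only on $W$. A sum of two such vectors touches at most $8k$ vertices, and hence at most $4k$ by (12). Thus $\Lambda(W)$ is a subspace. Applying (12) with $W=\emptyset$ shows that $\lambda\mapsto\ell_\lambda$ is injective on it. Therefore the equations

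$$\ell_\lambda(p)=\lambda\cdot b\qquad(\lambda\in\Lambda(W))$$

define a nonempty affine space $S_W$ of tuples $(p_u)_{u\in W}$.

The linear forms that are constant on $S_W$ are exactly these $\ell_\lambda$. Among them, those that depend only on $W'\subseteq W$ are the ones with $\lambda\in\Lambda(W')$. Hence $S_W$ projects onto $S_{W'}$, and the uniform distribution projects to the uniform distribution.

For $A\subseteq E$ with $|A|\le k$, let $W$ be the set of ends of $A$, and draw $p$ uniformly from $S_W$. The unit vector of each $e=(i,j)\in A$ belongs to $\Lambda(W)$, so (11) holds. Independently for each such edge, choose a uniform label among those with stations $(i,p_i)$ and $(j,p_j)$. This defines consistent distributions $\mu_A$ with the stated property.

It remains to check that single labels are uniform. For $h\in H$, the tuple with $p_i=h(i,\cdot)$ on the left side and $p_j=h(\cdot,j)$ on the right side satisfies $\ell_e(p)=0$ for all $e$. Adding it preserves every $S_W$. Thus $\mu_{\{e\}}$ is invariant under all translations of $H$. ∎

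### C.3 The Instance

**Lemma 9.** *If $G$ satisfies (10) and $\rho<Q/(t(2v+1))$, then $\xi(Q,\rho)\ge k/2$.*

*Proof.* Take the layered instance whose slots are the $Q$ edges of $G$. All pick-up positions come first, sorted by the left end of the edge. The delivery positions follow, sorted by the right end. Slot $e$ contains the requests $(\omega,h)$ with $\omega\in\{e\}\times[m]$ and $h\in H$. Thus $n=Qm|H|$.

For $g\in H^\Omega$, give the request $(\omega,h)$ the label $g(\omega)+h$. This assigns a station to each stop. Regard the depot as a separate station. Let $\bar c^g$ be $0$ between locations with the same station and $1$ otherwise. This is a symmetric cost vector. By Lemma 7, a tour with $a$ requests costs at least $a/t$. So (1) gives $Z(\bar c^g)\ge n/t$.

For $z\in H^E$, let $\varphi(z)$ be the cost of a tour that serves every slot and has the labels $z$. It is a sum of functions of at most two labels. It does not change when the same $h\in H$ is added to all labels. In the local system of Lemma 8, arcs between positions that belong to the same vertex of $G$ cost nothing. There are at most $2v+1$ other arcs. Hence $f=\varphi-Q/(t\rho)$ has a negative local value.

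Given a grouping $\pi$ and $w\in H^\Omega$, form one tour for each $C\in\pi$ and each $h\in H$, serving the requests $(\omega,w(\omega)+h)$ with $\omega\in C$. These tours make up a solution $\bar x^{\pi,w}$, and

$$\bar c^g\cdot\bar x^{\pi,w}-\frac n{t\rho}=m|H|\,F_\pi(g+w).$$

By Lemmas 5 and 6, every $\rho$-tight formulation has size greater than $m^{k/2}-1$ for large $m$. Since $|H|$ does not depend on $m$, this is $\Omega(n^{k/2})$. ∎

### C.4 Choice of the Graph

For part 2 of the theorem, let $v=\lceil\sqrt Q\rceil$ and $t=8k$, and take any $Q$ edges of $K_{v,v}$. A set of $s\le8k$ vertices spans at most $s^2/4\le ts/4$ edges. Since $2v+1<5\sqrt Q$, Lemma 9 applies whenever $\rho\le\sqrt Q/(40k)$.

For part 1, put

$$d=10+\lceil\log\rho\rceil,\qquad t=4d,\qquad v=\Big\lfloor\frac Q{16d\rho}\Big\rfloor,\qquad k=\Big\lfloor\frac Q{2^{14}d\rho^2}\Big\rfloor .$$

We have $d\le11\log(2\rho)$. With $c=2^{-20}$, the hypothesis therefore gives $d\rho\le2^{-8}\sqrt Q$. It follows that

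$$v\ge\frac Q{32d\rho},\qquad v^2\ge Q,\qquad k\ge2,\qquad 8k\le\frac{dv^2}{2Q},\qquad t(2v+1)<\frac Q\rho .$$

Choose $Q$ edges of $K_{v,v}$ uniformly at random. Any $a$ prescribed edges are all present with probability at most $(Q/v^2)^a$. For $1\le s\le8k$, let $\theta=3sQ/(4dv^2)\le1/2$. Using $\binom xy\le(3x/y)^y$, the probability that some $s$ vertices span at least $ds$ edges is at most

$$\Big(\frac{6v}{s}\,\theta^d\Big)^s\le\Big(\frac{9Q}{2dv}\,2^{1-d}\Big)^s\le\big(288\rho\,2^{-d}\big)^s<3^{-s}.$$

These probabilities sum to less than one, so a graph satisfying (10) exists. Lemma 9 now gives

$$\xi(Q,\rho)\ge\frac k2\ge\frac Q{2^{16}d\rho^2}\ge\frac{cQ}{\rho^2\log(2\rho)} .$$

This proves Theorem 2. ∎

## D Proof of Theorem 3

We first describe the tours generated by the rules. We then split an arbitrary tour into a few such tours, and finally we verify validity and tightness.

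Let $T$ be a tour and $A\subseteq T$. A *run* of $A$ is a maximal sequence of consecutive stops of $T$ that belong to requests in $A$. We say that $T$ has *width at most $w$* if it can be assembled from single requests by disjoint unions of two sets at a time, such that every set involved has at most $w$ runs.

### D.1 The Tours Generated by the Rules

**Lemma 10.** *Every vector $y$ arising from (S1) is a nonnegative combination of incidence vectors of tours. Every nonnegative combination of incidence vectors of tours of width at most $w$ arises in this way.*

*Proof.* Rank the states lexicographically, first by the total duration of their segments and then by their number of segments. A union or join produces a state of strictly higher rank than each state it consumes. Hence, in a nonzero solution of (S1), a produced state of highest rank is consumed by a finish rule. Tracing back from that rule gives a finite derivation tree of rules with positive variables, whose leaves are start rules. Subtracting a suitable multiple of this derivation preserves (S1) and sets a variable to zero. By induction, the solution is a nonnegative combination of derivations.

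A derivation builds one path of links from all the stops introduced by its start rules. Time increases strictly along the path. So no stop is repeated, and each pick-up precedes its delivery. The marks are the actual loads and are at most $Q$. With its depot arcs, the path is therefore a tour.

Conversely, let $T$ have width at most $w$. Mark its stops with their loads in $T$, and represent each set in its assembly by the ends of its runs. Each disjoint union is carried out by one union rule followed by joins. A finish rule completes the derivation. ∎

### D.2 Splitting a Tour

A *batch* is a subset of a tour in which all pick-ups precede all deliveries. A batch is *$k$-monotone* if it can be partitioned into blocks $C_1,\dots,C_a$ of at most $k$ requests each, such that the pick-ups occur block by block in this order, and the deliveries occur block by block in the same or in the reverse order.

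**Lemma 11.** *For $1\le k\le Q$, every batch can be partitioned into $O(\sqrt{Q/k})$ batches that are $k$-monotone.*

*Proof.* Suk and Zeng (2021, Theorem 1.1) prove that every sequence of $s>(a-1)^2$ distinct numbers has a subsequence consisting of $a$ successive blocks of size $\Omega(s/a^2)$, such that either each block lies entirely below the next or each block lies entirely above the next.

Given a batch of $s\ge k$ requests, apply this to the delivery times, listed in pick-up order, with $a=\lfloor\sqrt{s/k}\rfloor$. Trimming the blocks to at most $k$ requests leaves a $k$-monotone batch of size $\Omega(\sqrt{sk})$. Removing it decreases $\sqrt s$ by $\Omega(\sqrt k)$. Initially $s\le Q$, so after $O(\sqrt{Q/k})$ removals fewer than $k$ requests remain. They form a single block. ∎

The next proof separates the requests at balanced pivots, an idea also used for coloring circle graphs (Černý, 2007; Davies and McCarty, 2021).

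**Lemma 12.** *For $1\le k\le Q$, every tour can be partitioned into $O(\sqrt{Q/k}\,\log(2Q/k))$ tours of width at most $6k+4$.*

*Proof.* *(a) A tree of intervals.* We recursively divide the sequence of stops of the given tour, starting with the whole sequence at depth $0$. At each interval $I$ of the tree, some requests are assigned to $I$.

A stop in $I$ is *old* if its request has been assigned to a proper ancestor of $I$. Its *age* is the difference of the two depths, and its weight is $(3/2)^{\text{age}}$. Choose a pivot stop in $I$ such that the stops on either side of it carry at most half of the total weight of the old stops.

Assign to $I$ all requests with both stops in $I$ that are picked up no later and delivered no earlier than the pivot. They form a batch, and so there are at most $Q$ of them. The nonempty parts of $I$ on the two sides of the pivot are the children of $I$. In the end, every request is assigned exactly once.

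If the old stops of $I$ have total weight $W$, then those of a child have total weight at most $\frac32(W/2+Q)$. By induction, $W\le6Q$ throughout. Let $\Delta=\lceil\log_{3/2}(6Q/k)\rceil$. Then

$$\text{every interval of the tree contains at most }k\text{ stops of age at least }\Delta.\tag{13}$$

*(b) The partition.* Split each assigned batch by Lemma 11, and number its parts. Classify each request by the number of its part and by the depth of its interval modulo $\Delta$. This gives $O(\Delta\sqrt{Q/k})$ classes, as required.

Fix a nonempty class $T$. From now on, runs are counted in the tour $T$. Call an interval *active* if its depth has the residue that belongs to $T$. For an active interval $I$, let $T_I$ consist of the requests of $T$ with both stops in $I$. By (13),

$$I\text{ contains at most }k\text{ stops of }T\setminus T_I.\tag{14}$$

The tour $T$ is the union of the sets $T_I$ over the topmost active intervals. Uniting these from left to right gives sets with a single run. It therefore suffices to assemble each nonempty $T_I$ through sets with at most $6k+4$ runs. We do so by induction from the leaves.

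*(c) Assembling $T_I$.* The set $T_I$ is the disjoint union of a $k$-monotone batch $B$ and the sets $T_{I'}$, where $I'$ ranges over the descendants $\Delta$ levels below $I$. These intervals $I'$ are pairwise disjoint.

Divide $I$ into a left part containing the pick-ups of $B$ and a right part containing its deliveries. Cut each part into consecutive pieces, one for each block of $B$. Now sweep over $I$ one stop at a time, taking the left piece of $C_1$, the right piece of $C_1$, the left piece of $C_2$, and so on. Within each part, move in the direction of its block order. If $B$ is empty, simply sweep from left to right.

At every moment, the swept set $S$ is a union of at most two intervals, and at most $k$ requests of $B$ have exactly one stop in $S$. Let $A(S)$ consist of the requests of $B$ with both stops in $S$, together with all $T_{I'}$ for which $I'\subseteq S$.

At most four intervals $I'$ meet $S$ without being contained in it, since each of them contains an end of one of the two intervals of $S$. Removing them from $S$ leaves a set $S^\circ$ that is again a union of at most two intervals. The stops of $A(S)$ differ from the stops of $T$ in $S^\circ$ only in the following:

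- at most $k$ stops of $T\setminus T_I$, by (14);
- at most $k$ stops of requests of $B$ whose other stop is outside $S$;
- at most $4k$ stops of $B$ in the removed intervals, by (14) applied to these intervals.

Adding or deleting one stop changes the number of runs by at most one. Hence $A(S)$ has at most $6k+2$ runs.

One step of the sweep adds to $A(S)$ at most one request of $B$ and at most one set $T_{I'}$, which has already been assembled. Adding the request first gives an intermediate set with at most $6k+4$ runs. At the end of the sweep, $A(S)=T_I$. ∎

### D.3 Validity and Tightness

Choose $C_1\ge1$ so that Lemma 12 yields at most $\rho$ parts. Given a solution $\bar x$, split each of its tours accordingly, and let $y$ be the sum of the incidence vectors of all parts. By Lemma 10, this $y$ arises from (S1) with $w=6k+4$, and it satisfies (S2). Route each arc of a part along the corresponding subpath of the original tour. Each part then uses each arc of its original tour once, so (S3) and (S4) hold. Thus $\mathrm{SB}(6k+4,\rho)$ is a formulation.

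Conversely, take any feasible point of the system and any cost vector $\bar c$. By Lemma 10 and (S2), the vector $y$ comes from a feasible solution of (1). By (S4) and the triangle inequality,

$$\rho\,\bar c\cdot\bar x\ \ge\ \sum_{u\in J}\bar c\cdot f^u\ \ge\ \bar c\cdot y\ \ge\ Z(\bar c).$$

So the formulation is $\rho$-tight.

Finally, there are $2n(Q+1)$ marked stops, and hence $(nQ)^{O(k)}$ states and rules. The flows add $O(n^3)$ inequalities. This proves Theorem 3. ∎
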